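# Fixed Design Regression with Stationary Negatively Associated Errors: Asymptotic Normality without a Variance Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Observations $Y_{nj}=g(x_{nj})+\varepsilon_{nj}$ are made at fixed design points, and $g(x)$ is estimated by $g_n=\sum_jw_{nj}Y_{nj}$, with real weights. The errors come from a strictly stationary sequence or lattice field with mean zero, finite variance and covariance function $r$. For negatively associated errors, we dispense with the customary requirement $\sum_jw_{nj}^2=O(Var\,g_n)$. Two conditions on $r$ and the weights are shown to be necessary and sufficient for the standardized estimate to be asymptotically normal for every such error field with covariance $r$. The first is that the largest absolute correlation of $g_n$ with a single error tends to zero. The second is that long lags contribute little to the variance. It holds for all weights if $\sum_hr_h>0$ or $\sum_h|h|^2|r_h|<\infty$. Under the second condition, we also characterize asymptotic normality for each individual error field. For positively associated errors we give sufficient conditions. They are necessary, in the same sense as above, when the weights are nonnegative and $r$ is a sum of covariances of finite moving averages with nonnegative coefficients.

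*Key words and phrases:* Fixed design regression, association, stationarity, vanishing long-run variance, sum rule, kernel estimate, asymptotic normality.

## 1 Introduction

Fix $\nu\ge1$, and let $\Lambda_n$, $n\ge1$, be finite subsets of $\mathbb Z^\nu$. At nonrandom points $x_{nj}\in\mathbb R^d$ one observes
$$Y_{nj}=g(x_{nj})+\varepsilon_{nj},\qquad j\in\Lambda_n,$$
where $g$ is unknown and the errors are distributed as the restriction to $\Lambda_n$ of a centered, strictly stationary field $\{\xi_j\}$. The time series model is the case $\nu=1$, $\Lambda_n=\{1,\dots,n\}$, since a one-sided stationary sequence has a two-sided extension. For a fixed $x$, the value $g(x)$ is estimated by
$$g_n=\sum_{j\in\Lambda_n}w_{nj}Y_{nj},$$
with weights depending on $x$ and on the design. Writing $\sigma_n^2=Var(g_n)$, we ask when
$$S_n=\sigma_n^{-1}(g_n-\mathcal Eg_n)\xrightarrow{d}N(0,1).\tag{1.1}$$

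Roussas (2001, Theorem 3.1) proved (1.1) for positively or negatively associated sequences with summable covariances and a moment of order $2+\delta$. He required $\max_j|w_{nj}|$ to be both $O(n^{-1})$ and $O(\sigma_n^2)$, which implies
$$\sum_jw_{nj}^2=O(\sigma_n^2),\qquad \max_j|w_{nj}|=o(\sigma_n).\tag{1.2}$$
Peligrad and Utev (1997) had treated positively associated errors with nonnegative weights under (1.2). Yang (2003) and Liang and Jing (2005) treated negatively associated errors, again with a lower bound on $\sigma_n^2$ in terms of the size of the weights. These three papers also allow nonstationary errors, which we do not consider. For unweighted sums, the basic results are those of Newman (1980, 1984).

Under negative association, (1.2) is a real restriction, because the covariances may add up to zero. This happens for differences of independent identically distributed variables, and for counts whose only error is that items are independently recorded in wrong cells. Such fields are called *hyperuniform*. For them, an ordinary kernel estimate can violate both parts of (1.2); see Section 5.

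Central limit theorems for hyperuniform models have been obtained from additional structure. Examples are determinantal processes (Soshnikov (2002), Rider and Virág (2007)), linear fields (Lahiri and Robinson (2016)), and lattices decorated by a mixing field (Flimmel and Lotz (2026)). Krishnapur and Yogeshwaran (2024) assume integrability of the higher-order truncated correlations and an identity linking them. Mastrilli (2025) finds both normal and nonnormal limits for independently perturbed lattices.

Here only stationarity, association and a finite variance are used. For negatively associated errors and arbitrary real weights, Theorems 3.1 and 4.1 determine exactly when (1.1) holds for all fields with a given covariance function. Theorem 3.1 contains the theorem of Roussas for both kinds of association. Its part on positive association is a modest extension of known results. The main contribution is the negatively associated case in which (1.2) fails.

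The proof uses a differential equation for the characteristic function. This method is due to Stein (1972) and Tikhomirov (1980), and Birkel (1988) applied it under association. In its usual form it leaves a remainder proportional to $\sigma_n^{-2}\sum_jw_{nj}^2$. We avoid that remainder by building up the weights one level set at a time. An exact identity, Lemma 3.3, then moves the remainder to the sites whose weight is still zero. The identity is akin to the screening sum rules for charged fluids (Martin (1988)) and to the identity assumed by Krishnapur and Yogeshwaran. In our setting it follows from association and hyperuniformity.

Section 2 examines the variance of the estimate. Sufficiency is proved in Section 3 and necessity in Section 4, which also gives a criterion for an individual field. Section 5 treats kernel estimates. We recall the two notions of association, due to Esary et al. (1967) and Joag-Dev and Proschan (1983).

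**Definition 1.1.** Consider the covariances $Cov[f_1(\xi_j,j\in A),f_2(\xi_j,j\in B)]$, where $A,B$ are finite and $f_1,f_2$ are coordinatewise nondecreasing and square integrable. The field is *positively associated* (PA) if all of them are nonnegative. It is *negatively associated* (NA) if they are nonpositive whenever $A\cap B=\emptyset$.

Unmarked limits refer to $n\to\infty$, and unmarked sums over $j,k,h$ run over $\mathbb Z^\nu$. Constants $C$ and $C_m$ do not depend on $n$ and may change from line to line. For complex variables, $Cov(X,Y)=\mathcal EXY-\mathcal EX\,\mathcal EY$.

## 2 The Variance of the Estimate

The following are in force throughout.

**Assumptions (A)**

(A1) The field $\{\xi_j;\,j\in\mathbb Z^\nu\}$ is strictly stationary and PA or NA, with $\mathcal E\xi_0=0$ and $\mathcal E\xi_0^2=1$.

(A2) The vectors $(\varepsilon_{nj})_{j\in\Lambda_n}$ and $(\xi_j)_{j\in\Lambda_n}$ have the same distribution, and $\sigma_n>0$.

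Unit variance is only a normalization. Put $r_h=\mathcal E\xi_0\xi_h$, $c_h=|r_h|$ for $h\ne0$, and $c_0=0$.

Let $\mathcal D$ be the space of finitely supported real functions on $\mathbb Z^\nu$, with Euclidean norm $\|\cdot\|$ and maximum norm $\|\cdot\|_\infty$. For $u\in\mathcal D$, set
$$\xi(u)=\sum_ju_j\xi_j,\qquad Q(u)=Var\,\xi(u),$$
$$(\nabla_hu)_j=u_{j+h}-u_j,\qquad T_m(u)=\sum_{|h|>m}c_h\|\nabla_hu\|^2.$$
Let $\mathcal H$ be the closure of $\{\xi(u):u\in\mathcal D\}$ in $L^2$, with norm $\|\cdot\|_2$, and put
$$\rho(V)=\sup_j|\mathcal E\xi_jV|,\qquad V\in\mathcal H.$$
Extend $w_n=(w_{nj})$ by zero outside $\Lambda_n$, and let $a_n=w_n/\sigma_n$. We may take $S_n=\xi(a_n)$, and then $Q(a_n)=1$.

For the rest of this section the field is NA. Write
$$\kappa=1-\sum_hc_h,\qquad\theta_m=\sum_{|h|>m}c_h,\qquad\gamma(u)=\sum_hc_h\|\nabla_hu\|_\infty,$$
and let $G$ be the subgroup of $\mathbb Z^\nu$ generated by $\{h:c_h>0\}$. Thus $\kappa=\sum_hr_h$ is the long-run variance.

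**Lemma 2.1.** *We have $\kappa\ge0$, so that $\theta_m\le1$ and $\theta_m\to0$ as $m\to\infty$. For $u\in\mathcal D$,*
$$Q(u)=\kappa\|u\|^2+\tfrac12\sum_hc_h\|\nabla_hu\|^2\le2\|u\|^2,\tag{2.1}$$
$$\|\nabla_hu\|\le C|h|\,Q(u)^{1/2},\qquad h\in G,\tag{2.2}$$
$$\sum_{|h|>m}c_h\|\nabla_hu\|\le(2\theta_mQ(u))^{1/2},\qquad m\ge0.\tag{2.3}$$

**Proof.** For the cube $B_L=\{1,\dots,L\}^\nu$, monotone convergence gives, as $L\to\infty$,
$$0\le L^{-\nu}Q(1_{B_L})=1-\sum_hc_h\prod_{l=1}^\nu(1-|h_l|/L)^+\longrightarrow\kappa.\tag{2.4}$$
Relation (2.1) follows from $\frac12\|\nabla_hu\|^2=\|u\|^2-\sum_ju_ju_{j+h}$. The Cauchy–Schwarz inequality then gives (2.3).

For (2.2), note that $h\mapsto\|\nabla_hu\|$ is even and subadditive, and is at most $(2Q(u)/c_h)^{1/2}$ when $c_h>0$. Fix a basis of the lattice $G$. Each basis vector is a finite sum of lags $h$ with $c_h>0$, and the coordinates of any $h\in G$ in this basis are $O(|h|)$. ■

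**Lemma 2.2.** *Let $u_n\in\mathcal D$ and $\sup_nQ(u_n)<\infty$. Then $\rho(\xi(u_n))\to0$ if and only if*
$$\kappa\|u_n\|_\infty\to0\quad\text{and}\quad\|\nabla_hu_n\|_\infty\to0\ \text{ for every }h\in G.\tag{2.5}$$
*In that case $\gamma(u_n)\to0$.*

**Proof.** Relations (2.5) and (2.3) give $\gamma(u_n)\to0$. Since
$$\mathcal E\xi_j\xi(u)=\kappa u_j-\sum_hc_h(\nabla_hu)_j,$$
they also give $\rho(\xi(u_n))\to0$.

Conversely, let $h\in G$. By (2.2), there is $V\in\mathcal H$ with $(\nabla_hu)_0=\mathcal EV\xi(u)$ for all $u\in\mathcal D$. Given $\epsilon>0$, choose $v\in\mathcal D$ with $\|V-\xi(v)\|_2\le\epsilon$. Then
$$|(\nabla_hu)_0|\le\rho(\xi(u))\sum_j|v_j|+\epsilon Q(u)^{1/2}.$$
The right side is invariant under translation of $u$, so it bounds $\|\nabla_hu\|_\infty$. Hence $\|\nabla_hu_n\|_\infty\to0$. If $\kappa>0$, the same argument applies to the functional $u\mapsto u_0$. ■

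**Lemma 2.3.** *Suppose that*
$$\kappa>0\qquad\text{or}\qquad\sum_h|h|^2c_h<\infty.\tag{2.6}$$
*Then $\sup\{T_m(u):Q(u)\le1\}\to0$ as $m\to\infty$.*

**Proof.** If $\kappa>0$, then $T_m(u)\le4\theta_mQ(u)/\kappa$. In the other case, (2.2) gives $T_m(u)\le CQ(u)\sum_{|h|>m}|h|^2c_h$. ■

## 3 Asymptotic Normality

For $u\in\mathcal D$, write
$$\phi(u)=\mathcal Ee^{i\xi(u)},\qquad\Psi(u)=e^{Q(u)/2}\phi(u).$$
Then (1.1) means that $\Psi(ta_n)\to1$ for every real $t$. There is one set of assumptions for each kind of association.

**Assumptions (B)** (for NA errors)

(B1) $\rho(S_n)\to0$.

(B2) $\lim_{m\to\infty}\limsup_nT_m(a_n)=0$.

**Assumptions (C)** (for PA errors)

(C1) $\sup_j\sum_hr_h|a_{n,j+h}|\to0$.

(C2) $\lim_{m\to\infty}\limsup_n\sum_{|h|>m}r_h\sum_j|a_{nj}a_{n,j+h}|=0$.

(C3) $\sup_n\|a_n\|<\infty$.

**Comments on the assumptions**

(a) The number $\rho(S_n)$ is the largest absolute correlation between the estimate and one of the $\xi_j$. Lemma 2.2 expresses (B1) through the weights. When $\kappa=0$, only their differences are involved.

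(b) In the decomposition (2.1), $T_m(a_n)/2$ is the share of $\sigma_n^2$ due to lags longer than $m$. Under (2.6), assumption (B2) holds for all weights, by Lemma 2.3.

(c) Call a sequence $(v_n)$ in $\mathcal D$ *flat* if $\sup_n\|v_n\|<\infty$ and $\|v_n\|_\infty\to0$. Condition (1.2) says that $(a_n)$ is flat. For NA errors this implies (B1) by Lemma 2.2, and (B2) because $T_m(v)\le4\theta_m\|v\|^2$. For PA errors with summable covariances it implies (C1)–(C3). Thus the hypotheses of Roussas (2001) imply ours.

(d) For PA errors and nonnegative weights, (C1) is the same as (B1), and (C3) is automatic because $\|a_n\|^2\le Q(a_n)$. Summability of $r$ is not assumed.

**Theorem 3.1.** *Assume* (A1)–(A2). *The convergence* (1.1) *holds if either*

(i) *the field is NA and* (B1)–(B2) *hold, or*

(ii) *the field is PA and* (C1)–(C3) *hold.*

For an NA field, call a sequence $(u_n)$ in $\mathcal D$ *admissible* if
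$$\sup_nQ(u_n)<\infty,\qquad\rho(\xi(u_n))\to0,\qquad\lim_{m\to\infty}\limsup_nT_m(u_n)=0.$$
Admissible sequences form a linear space, and flat sequences are admissible. If $(u_n)$ is admissible, so are its positive and negative parts $(u_n^\pm)$, by (2.1) and Lemma 2.2. Put
$$\Gamma(z)=\sum_hc_h\sum_jz_j^+z_{j+h}^-.$$
The theorem will be deduced from four propositions.

**Proposition 3.1.** *Let the field be NA with $\kappa=0$. If $(u_n)$ is admissible and $u_n\ge0$, then $\Psi(u_n)\to1$.*

**Proposition 3.2.** *Let the field be NA and $(u_n)$ admissible. Suppose that $|z_n|\le|u_n|$ coordinatewise and that $v_n=u_n1_{\{z_n\ne u_n\}}$ is flat. Then $(z_n)$ is admissible and $\Psi(u_n)-\Psi(z_n)\to0$.*

**Proposition 3.3.** *Let the field be NA with $\kappa=0$, let $(u_n)$ be admissible, and let $\epsilon>0$. There is a sequence $(z_n)$ satisfying the hypotheses of Proposition 3.2 such that $Q(z_n)\le5Q(u_n)$ and $\limsup_n\Gamma(z_n)\le\epsilon$.*

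**Proposition 3.4.** *If the field is PA and* (C1)–(C3) *hold, then $\Psi(ta_n)\to1$ for every real $t$.*

**Proof of Theorem 3.1.** Part (ii) is Proposition 3.4. In part (i) the sequence $(ta_n)$ is admissible, so it is enough to show that
$$\Psi(u_n)\to1\quad\text{for every admissible }(u_n).\tag{3.1}$$
If $\kappa>0$, then $(u_n)$ is flat by (2.1) and (2.5). Proposition 3.2 with $z_n=0$ gives (3.1).

Let $\kappa=0$, and take $z_n$ from Proposition 3.3. The functions $z_n^+$ and $z_n^-$ have disjoint supports. Therefore
$$Q(z_n)=Q(z_n^+)+Q(z_n^-)+2\Gamma(z_n)$$
and, by Lemma 3.1 below,
$$|\phi(z_n)-\phi(z_n^+)\overline{\phi(z_n^-)}|\le2\Gamma(z_n).$$
Proposition 3.1, applied to $z_n^\pm$, now gives $|\phi(z_n)-e^{-Q(z_n)/2}|\le3\Gamma(z_n)+o(1)$. By Proposition 3.2,
$$\limsup_n|\Psi(u_n)-1|\le3\epsilon\exp\big(\tfrac52\sup_nQ(u_n)\big).$$
Since $\epsilon$ is arbitrary, (3.1) follows. ■

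The propositions rest on four lemmas. The first is a known inequality; see Bulinski and Shashkin (2007, Chapter 1).

**Lemma 3.1.** *Let $A,B$ be disjoint finite sets. Let $f_1$ be a real function of $(\xi_j)_{j\in A}$ and $f_2$ a complex function of $(\xi_k)_{k\in B}$, with coordinatewise Lipschitz constants $L_j$ and $L_k'$. Then*
$$|Cov(f_1,f_2)|\le\sum_{j\in A}\sum_{k\in B}L_jL_k'c_{k-j}.$$
*For complex $f_1$, twice this bound holds.*

**Proof.** Multiplying $f_2$ by a number of modulus one and taking real parts, we may suppose it real. Put $X_1=\sum_AL_j\xi_j$ and $X_2=\sum_BL_k'\xi_k$. The functions $X_1\pm f_1$ and $X_2\pm f_2$ are nondecreasing, so the four covariances between them have a common sign. Adding them in pairs gives $|Cov(f_1,f_2)|\le|Cov(X_1,X_2)|$. For complex $f_1$, treat its real and imaginary parts separately. ■

Define $J_m=\{h:|h|\le m,\ r_h\neq0\}$, which contains $0$, and
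$$\beta_j(u)=\sum_h|r_h||u_{j+h}|,\qquad R_j(u)=\mathcal E[\xi_je^{i\xi(u)}]-i\,\mathcal E[\xi_j\xi(u)]\,\phi(u).$$
Let $u(s)$, $0\le s\le s_1$, be a continuous piecewise linear path in $\mathcal D$. Away from its break points, differentiation gives
$$\frac d{ds}\Psi(u(s))=i\,e^{Q(u(s))/2}\sum_ju_j'(s)R_j(u(s)).$$
Consequently,
$$|\Psi(u(s_1))-\Psi(u(0))|\le\max_se^{Q(u(s))/2}\int_0^{s_1}\Big|\sum_ju_j'(s)R_j(u(s))\Big|\,ds.\tag{3.2}$$

**Lemma 3.2.** *For each $m$ there is a function $\omega_m$, depending only on $m$ and the law of the field, with $\omega_m(\delta)\to\omega_m(0)=0$ as $\delta\downarrow0$, and with the following property. If $\beta_{j+h}(u)\le\delta$ for all $h\in J_m$, then*
$$|R_j(u)|\le\omega_m(\delta)\beta_j(u)+2\sum_{|h|>m}c_h|u_{j+h}|.$$

**Proof.** By stationarity, take $j=0$. Put
$$X=\sum_{h\in J_m}u_h\xi_h,\qquad Y=\xi(u)-X,\qquad s=\sum_{h\in J_m}|u_h|.$$
Since $|u_h|\le\beta_h(u)$, we have $s\le|J_m|\delta$. Since $r_h\ne0$ on $J_m$, we also have $s\le C_m\beta_0(u)$. Now
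$$\begin{aligned}R_0(u)={}&\mathcal E\xi_0e^{iY}-i\phi(u)\sum_{|h|>m}r_hu_h+\mathcal E\big[\xi_0(e^{iX}-1-iX)e^{iY}\big]\\&+i\big(\mathcal Ee^{iY}-\phi(u)\big)\sum_{h\in J_m}r_hu_h+i\sum_{h\in J_m}u_h\,Cov(\xi_0\xi_h,e^{iY}).\end{aligned}$$
Each of the first two terms has modulus at most $\sum_{|h|>m}c_h|u_h|$, the first by Lemma 3.1. The other three vanish if $\delta=0$, so let $\delta>0$.

With $M=\max_{h\in J_m}|\xi_h|$, the third term is bounded by
$$s\,\mathcal E[M^2\min(2,|J_m|\delta M)].$$
The fourth is bounded by $s\,\mathcal E|X|\le s|J_m|\delta$.

For the fifth, let $\bar\xi_h=\max(-\delta^{-1/2},\min(\xi_h,\delta^{-1/2}))$. For $h\in J_m$, including $h=0$, Lemma 3.1 gives
$$|Cov(\bar\xi_0\bar\xi_h,e^{iY})|\le\delta^{-1/2}(\beta_0(u)+\beta_h(u))\le2\delta^{1/2}.$$
Also $\mathcal E|\xi_0\xi_h-\bar\xi_0\bar\xi_h|\le2\|\xi_0-\bar\xi_0\|_2$. The fifth term is therefore bounded by $s(2\delta^{1/2}+4\|\xi_0-\bar\xi_0\|_2)$.

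In each of these three bounds, the coefficient of $s$ tends to zero with $\delta$, by dominated convergence. It remains to use $s\le C_m\beta_0(u)$. ■

**Lemma 3.3** *(sum rule).* *If the field is NA and $\kappa=0$, then $\sum_jR_j(u)=0$ for every $u\in\mathcal D$, and the series converges absolutely.*

**Proof.** First, $\sum_j\mathcal E\xi_j\xi(u)=\kappa\sum_ku_k=0$, with absolute convergence.

Next, let $f$ be the sine or the cosine, and put $H_k=f(\sum_ju_j\xi_{j+k})$. Lemma 3.1 applies to $Cov(\xi_k,H_0)$ and to $Cov(H_k,H_0)$ for all but finitely many $k$. It shows that both families are absolutely summable. By stationarity, $Var(\sum_{k\in B_L}H_k)\le CL^\nu$, and, as $L\to\infty$,
$$L^{-\nu}Cov\Big(\sum_{j\in B_L}\xi_j,\sum_{k\in B_L}H_k\Big)\longrightarrow\sum_j\mathcal E\xi_jH_0.$$
The left side has modulus at most $(CL^{-\nu}Q(1_{B_L}))^{1/2}$, which tends to zero by (2.4). Hence $\sum_j\mathcal E\xi_je^{i\xi(u)}=0$. ■

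**Lemma 3.4.** *For $y\in\mathcal D$ and $h\ne0$,*
$$\sum_jy_j^+y_{j+h}^-\le\tfrac12\|\nabla_hy\|\,\|\nabla_h\nabla_hy\|.$$

**Proof.** Take first $\nu=1$ and $h=1$, and put $p_j=y_{j+1}-y_j$. For each $j$ with $y_j>0>y_{j+1}$, let $k(j)$ be the first $k>j$ with $p_k\ge0$. It exists because $y$ has finite support. Since $y$ is negative on $(j,k(j)]$, the intervals $[j,k(j))$ are disjoint. Moreover,
$$4y_j^+y_{j+1}^-\le p_j^2=(p_j^-)^2-(p_{k(j)}^-)^2\le\sum_{l=j}^{k(j)-1}(|p_l|+|p_{l+1}|)\,|p_{l+1}-p_l|.$$
Sum over these $j$ and apply the Cauchy–Schwarz inequality. In general, use this case on each line $j+\mathbb Zh$, and apply the Cauchy–Schwarz inequality to the sum over lines. ■

For an NA field we have $\beta_k(u)\le2|u_k|+\gamma(u)$. Also $|u_{j+h}|\le|u_j|+\gamma(u)/c_h$ when $c_h>0$. Hence
$$\max_{h\in J_m}\beta_{j+h}(u)\le2|u_j|+C_m\gamma(u).\tag{3.3}$$
In the next three proofs the subscript $n$ is mostly omitted.

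**Proof of Proposition 3.1.** Use the path $u(s)=(u-s)^+$, $0\le s\le\|u\|_\infty$, which joins $u$ to $0$. Since $|\nabla_hu(s)|\le|\nabla_hu|$, we have $Q(u(s))\le Q(u)$ and $\gamma(u(s))\le\gamma(u)$. By Lemma 3.3, for almost every $s$,
$$\sum_ju_j'(s)R_j(u(s))=-\sum_{j:\,u_j>s}R_j(u(s))=\sum_{j:\,u_j\le s}R_j(u(s)).$$
In the last sum $u_j(s)=0$. By (3.3), Lemma 3.2 therefore applies to each of its terms with $\delta=C_m\gamma(u)$, however large the weights may be. It gives
$$|R_j(u(s))|\le\omega_m(\delta)\sum_hc_h(u_{j+h}-s)^++2\sum_{|h|>m}c_h(u_{j+h}-s)^+.$$
Now
$$\int_{u_j}^\infty(u_{j+h}-s)^+\,ds\le\tfrac12(\nabla_hu)_j^2.$$
Summing over $j$ and using (3.2) and (2.1), we obtain
$$|\Psi(u)-1|\le e^{Q(u)/2}\big[\omega_m(C_m\gamma(u))\,Q(u)+T_m(u)\big].$$
By Lemma 2.2, $\gamma(u_n)\to0$. Let $n\to\infty$ and then $m\to\infty$. ■

**Proof of Proposition 3.2.** Since $|u-z|\le2|v|$, the sequence $(u_n-z_n)$ is flat. Hence $(z_n)$ is admissible, and $Q$ is bounded, uniformly in $n$, on the path $u(s)=z+s(u-z)$, $0\le s\le1$.

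On this path $|u(s)|\le|u|$, so $\beta_k(u(s))\le\beta_k(u)$ for all $k$. If $u_j'(s)\ne0$, then $u_j=v_j$. By (3.3), Lemma 3.2 applies at such $j$ with
$$\delta_n=2\|v\|_\infty+C_m\gamma(u)\to0.$$
Furthermore,
$$\sum_j|v_j||u_{j+h}|\le\|v\|^2+\|v\|\,\|\nabla_hu\|.$$
Together with (2.3), this gives
$$\sum_j|v_j|\beta_j(u)\le C,\qquad\sum_{|h|>m}c_h\sum_j|v_j||u_{j+h}|\le C\theta_m^{1/2},$$
with $C$ independent of $m$. By (3.2),
$$|\Psi(u)-\Psi(z)|\le C\big(\omega_m(\delta_n)+\theta_m^{1/2}\big).$$
Let $n\to\infty$ and then $m\to\infty$. ■

**Proof of Proposition 3.3.** Let $F\subset G$ be a nonempty finite set, independent of $n$, to be chosen below. Define
$$y_j=|F|^{-1}\sum_{k\in F}u_{j+k},\qquad z_j=\operatorname{median}(0,\,u_j,\,2y_j).$$
The difference $y-u=|F|^{-1}\sum_{k\in F}\nabla_ku$ is flat, by (2.2) and (2.5).

The median of three numbers lies between any two of them, so $|z|\le|u|$ and $z^\pm\le2y^\pm$. If $z_j\ne u_j$, then $u_j$ is outside the interval with endpoints $0$ and $2y_j$. In that case $|y_j|<|u_j-y_j|$, and so $|u_j|\le2|u_j-y_j|$. Thus $u1_{\{z\ne u\}}$ is flat, and the hypotheses of Proposition 3.2 hold.

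The median is Lipschitz with constant one for the maximum norm. Hence $|\nabla_hz|^2\le|\nabla_hu|^2+4|\nabla_hy|^2$. Since $\|\nabla_hy\|\le\|\nabla_hu\|$, it follows that $Q(z)\le5Q(u)$.

Finally, put $\alpha_h=|F\triangle(F+h)|/|F|\le2$. Then $\|\nabla_h\nabla_hy\|\le\alpha_h\|\nabla_hu\|$, and Lemma 3.4 gives
$$\Gamma(z)\le4\Gamma(y)\le2\sum_hc_h\alpha_h\|\nabla_hu\|^2\le4Q(u)\max_{h\in J_m}\alpha_h+4T_m(u).$$
Choose $m$ with $4\limsup_nT_m(u_n)\le\epsilon/2$. Let $F$ be a cube with respect to a basis of $G$. As its side grows, $\alpha_h\to0$ for each $h\in G$. A large enough side therefore makes the first term at most $\epsilon/2$ for all $n$. ■

**Proof of Proposition 3.4.** Apply (3.2) to $u(s)=sta_n$, $0\le s\le1$. By (C1), Lemma 3.2 applies at every $j$ with $\delta_n=|t|\sup_j\beta_j(a_n)\to0$. Hence
$$|\Psi(ta_n)-1|\le t^2e^{t^2/2}\Big[\omega_m(\delta_n)\sum_j|a_{nj}|\beta_j(a_n)+2\sum_{|h|>m}r_h\sum_j|a_{nj}a_{n,j+h}|\Big].$$
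The first sum is bounded, by (C2) and (C3). Let $n\to\infty$ and then $m\to\infty$, using (C2). ■

## 4 Necessity of the Conditions

Assumptions (B) and (C) involve only $r$ and the weights. They cannot be necessary for every individual field, since $S_n$ is exactly normal for Gaussian errors. As Eicker (1963) did for independent errors, we first ask for asymptotic normality over a class of error distributions.

Consider covariance functions of the form
$$r_h=\sum_{p\ge0}\sum_kv_p(k)v_p(k+h),\qquad v_p\in\mathcal D.\tag{4.1}$$
Every NA covariance has this form. Indeed, let $h_1,h_2,\dots$ list one member of each pair $\pm h\ne0$, and take
$$v_0=\kappa^{1/2}1_{\{0\}},\qquad v_p=c_{h_p}^{1/2}\big(1_{\{h_p\}}-1_{\{0\}}\big),\quad p\ge1.\tag{4.2}$$
When $\nu=1$, every convex sequence $r_0,r_1,\dots$ tending to zero has this form with nonnegative $v_p$. One takes $v_0=0$ and $v_p=(r_{p-1}-2r_p+r_{p+1})^{1/2}1_{\{1,\dots,p\}}$.

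**Theorem 4.1.** *Fix the weights and a covariance function $r$ with $r_0=1$ and $\sigma_n>0$.*

(i) *Let $r$ be the covariance of a stationary NA field. Then* (1.1) *holds for every centered, strictly stationary NA field with covariance $r$ if and only if* (B1)–(B2) *hold.*

(ii) *Let the weights be nonnegative, and let $r$ satisfy* (4.1) *with all $v_p\ge0$. Then* (1.1) *holds for every centered, strictly stationary PA field with covariance $r$ if and only if* (C1)–(C2) *hold.*

**Proof.** Sufficiency is Theorem 3.1, with Comment (d). For necessity we superpose moving averages with rarely nonzero innovations, an idea used by Herrndorf (1984).

Let $\eta_{pk}$ be independent, with mean zero, variance one, and a law depending only on $p$. Put
$$\xi_j=\sum_{p\ge0}\sum_kv_p(j-k)\eta_{pk}.$$
The series converges in $L^2$ and defines a strictly stationary field with covariance $r$. In case (i) use (4.2). Each summand is then, as a field in $j$, NA: it has at most one nonzero coordinate, or two that are negatives of each other. In case (ii) each summand is PA. Both properties are preserved by independent sums and by limits in distribution (Bulinski and Shashkin (2007, Chapter 1)). So the field belongs to the class under consideration, whatever the laws of the $\eta_{pk}$.

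We have $S_n=\sum_{p,k}b_{npk}\eta_{pk}$, where $b_{npk}=\sum_ja_{nj}v_p(j-k)$. Put $s_{np}^2=\sum_kb_{npk}^2$, so that $\sum_ps_{np}^2=1$.

First let the $\eta_{pk}$ be symmetric signs. Then $|\mathcal Ee^{itS_n}|\le|\cos(tb_{npk})|$ for all $p,k$. If $\max_k|b_{npk}|\to b>0$ along a subsequence, the characteristic function at $t=\pi/(2b)$ tends to zero along it, contradicting (1.1). Hence $\max_k|b_{npk}|\to0$ for each $p$. For every $q$,
$$\rho(S_n)\le\sum_{p\le q}\Big(\sum_k|v_p(k)|\Big)\max_k|b_{npk}|+\Big(\sum_{p>q}\|v_p\|^2\Big)^{1/2}.$$
Since $\sum_p\|v_p\|^2=1$, this proves (B1) in case (i) and (C1) in case (ii).

Next we show that
$$\lim_{q\to\infty}\limsup_n\sum_{p>q}s_{np}^2=0.\tag{4.3}$$
Otherwise there are $\epsilon>0$ and increasing sequences $n_l$, $q_l$ with
$$\sum_{q_{l-1}<p\le q_l}s_{n_lp}^2>\epsilon.$$
For $q_{l-1}<p\le q_l$, let $\eta_{pk}$ equal $\pm\pi_l^{-1/2}$ with probability $\pi_l/2$ each, and $0$ otherwise. Only finitely many variables of this block occur in $S_{n_l}$. Choose $\pi_l$ so small that they all vanish with probability at least $1-1/l$. Deleting them from $S_{n_l}$ leaves variables that still converge in distribution to $N(0,1)$ but have second moments at most $1-\epsilon$. This contradicts Fatou's lemma and proves (4.3).

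Now let $m$ exceed the diameters of the supports of $v_0,\dots,v_q$. In case (i), $s_{np}^2=c_{h_p}\|\nabla_{h_p}a_n\|^2$ for $p\ge1$, so $T_m(a_n)\le2\sum_{p>q}s_{np}^2$. In case (ii), nonnegativity shows that the sum in (C2) is at most $\sum_{p>q}s_{np}^2$. Thus (4.3) gives (B2) and (C2), respectively. ■

We turn to a single NA field. The shift $\xi_k\mapsto\xi_{k+j}$ extends to a unitary operator $U_j$ on $\mathcal H$ that preserves distributions. A *profile* of a bounded sequence $(V_n)$ in $\mathcal H$ is any weak limit of $U_{j_l}V_{n_l}$, where $n_l\to\infty$ and the $j_l$ are arbitrary. Assumption (B1) says exactly that all profiles of $(S_n)$ are zero. We count zero as a normal variable.

**Theorem 4.2.** *Assume* (A1)–(A2), *with an NA field.*

(i) *If* (1.1) *holds, then every profile of $(S_n)$ is normal.*

(ii) *If* (B2) *holds and every profile of $(S_n)$ is normal, then* (1.1) *holds.*

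*In particular, if* (2.6) *holds and $\mathcal H$ contains no nonzero normal variable, then* (1.1) *is equivalent to* (B1) *for all weights.*

The last statement extends the criterion of Huber (1973) for independent nonnormal errors, and we follow his use of Cramér's theorem. The successive removal of profiles is borrowed from concentration-compactness arguments (Lions (1984)).

**Lemma 4.1.** *Let the field be NA, let $W\in\mathcal H$, and let $V_n\to0$ weakly in $\mathcal H$. Then $Cov(e^{iW},e^{iV_n})\to0$.*

**Proof.** By approximation in $L^2$, we may take $W=\xi(v)$ and $V_n=\xi(u_n)$ with $v,u_n\in\mathcal D$. We may also alter $u_n$ by any sequence whose variance $Q$ tends to zero. Before and after such an alteration, weak convergence and (2.2) give
$$(\nabla_hu_n)_j\to0\qquad\text{for all }j\text{ and all }h\in G.\tag{4.4}$$

Let $A$ be the support of $v$. We first arrange that $u_{nj}\to0$ for $j\in A$. If the functional $u\mapsto u_0$ is bounded with respect to $Q^{1/2}$, this follows from weak convergence.

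Otherwise there are $e\in\mathcal D$ with $e_0=1$ and $Q(e)$ arbitrarily small. By (2.1), replacing $e$ by $e1_G$ does not increase $Q(e)$, so we may suppose $e$ supported in $G$. Choose one point in each coset of $G$ that meets $A$. Subtract multiples of translates of $e$ from $u_n$ to make it vanish at these points. Here $e$ is chosen, depending on $n$, so that the correction has variance at most $1/n$. Then (4.4) gives $u_{nj}\to0$ on $A$.

After one more alteration, $u_n=0$ on $A$. Lemma 3.1 bounds the modulus of the covariance by
$$2\sum_{j\in A}|v_j|\sum_hc_h|(\nabla_hu_n)_j|,$$
which tends to zero by (4.4) and (2.3). ■

**Proof of Theorem 4.2.** (i) Let $U_{j_l}S_{n_l}\to W$ weakly. The differences $U_{j_l}S_{n_l}-W$ are bounded in $L^2$, so they converge in distribution along a subsequence. By Lemma 4.1, the law of $W$ is then a convolution factor of $N(0,1)$. By Cramér's theorem, every such factor is normal.

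(ii) Since $T_m\le2Q$, each $T_m$ extends to a continuous, nonnegative, shift-invariant quadratic form on $\mathcal H$. Put $\lambda_m=\limsup_nT_m(S_n)$, so that $\lambda_m\to0$ by (B2).

Suppose that (1.1) fails. Then there are $t$ and $\alpha>0$ with $|D(S_n)|\ge\alpha$ along a subsequence, where
$$D(V)=\mathcal Ee^{itV}-e^{-t^2\|V\|_2^2/2}.$$
Let $\mathcal V$ be the set of sequences $(V_n)$ in $\mathcal H$ whose profiles are all normal and which satisfy
$$\limsup_n\|V_n\|_2\le1,\qquad\limsup_nT_m(V_n)\le\lambda_m\ \text{ for all }m,\qquad\liminf_n|D(V_n)|\ge\alpha.$$
This set is nonempty, and it is closed under subsequences and termwise shifts.

There is $\epsilon>0$ such that $\limsup_n\rho(V_n)>\epsilon$ for every member of $\mathcal V$. If not, we could select for each $l$ a term $V^{(l)}$ of some member with
$$\|V^{(l)}\|_2\le2,\quad\rho(V^{(l)})\le2/l,\quad|D(V^{(l)})|\ge\alpha/2,\quad T_m(V^{(l)})\le\lambda_m+1/l\ \ (m\le l).$$
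Approximating $V^{(l)}$ within $1/l$ by $\xi(u_l)$ would give an admissible sequence $(tu_l)$ contradicting (3.1).

Take any member of $\mathcal V$. After shifting and passing to a subsequence, $V_n\to W$ weakly with $|\mathcal E\xi_0W|\ge\epsilon$. Thus $W$ is centered normal and $\|W\|_2\ge\epsilon$. Put $V_n'=V_n-W$. Weak convergence gives
$$\|V_n'\|_2^2=\|V_n\|_2^2-\|W\|_2^2+o(1),\qquad T_m(V_n')=T_m(V_n)-T_m(W)+o(1).$$
By Lemma 4.1 and the normality of $W$,
$$D(V_n)=e^{-t^2\|W\|_2^2/2}D(V_n')+o(1).$$
A profile of $(V_n')$ obtained from bounded shifts is zero. One obtained from unbounded shifts is also a profile of $(V_n)$, because $r_h\to0$ implies that $U_jW\to0$ weakly as $|j|\to\infty$.

Hence $(V_n')\in\mathcal V$, and $\limsup_n\|\cdot\|_2^2$ has decreased by at least $\epsilon^2$. Repeating this step more than $\epsilon^{-2}$ times gives a contradiction. The final assertion of the theorem follows from (i), (ii) and Lemma 2.3. ■

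## 5 Kernel Estimates

Take $\nu=d$, $\Lambda_n=\{1,\dots,n\}^d$, $x_{nj}=j/n$ and $x\in(0,1)^d$.

**Assumptions (D)**

(D1) The kernel $K:\mathbb R^d\to\mathbb R$ is Lipschitz, has compact support and integral one, and is continuously differentiable outside a closed set of measure zero.

(D2) The weights are $w_{nj}=\ell_n^{-d}K((j-nx)/\ell_n)$, where $\ell_n=nb_n\to\infty$ and the bandwidth $b_n$ tends to zero.

The kernel may take negative values, so higher-order kernels are included.

**Theorem 5.1.** *Assume* (D1)–(D2), *and let $r$ be the covariance of a stationary NA field, with $r_0=1$. Then* (1.1) *holds for every centered, strictly stationary NA field with covariance $r$ if and only if*
$$\sum_hr_h>0\qquad\text{or}\qquad\sum_h|h|^2|r_h|<\infty.$$
*If $\sum_hr_h=0$ and $\sum_h|h|^2|r_h|<\infty$, then for every such field*
$$(nb_n)^{1+d/2}(g_n-\mathcal Eg_n)\xrightarrow{d}N(0,\tau^2),\qquad\tau^2=\frac12\sum_h|r_h|\int(h\cdot\nabla K)^2>0.$$

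**Proof.** For large $n$, the formula in (D2) vanishes outside $\Lambda_n$. If $\kappa>0$, then
$$\sigma_n^2\ge\kappa\|w_n\|^2\sim\kappa\ell_n^{-d}\int K^2.$$
So $(a_n)$ is flat, and Theorem 3.1 applies.

Let $\kappa=0$. At most $C\ell_n^d$ coordinates of $\nabla_hw_n$ are nonzero, and each has modulus at most $C|h|\ell_n^{-d-1}$. Therefore
$$\ell_n^{d+2}\|\nabla_hw_n\|^2\le C|h|^2,\qquad\ell_n^{d+2}\|\nabla_hw_n\|^2\to I(h):=\int(h\cdot\nabla K)^2.\tag{5.1}$$
To obtain the limit, write the sum as the integral of a step function on cubes of side $1/\ell_n$. These step functions are uniformly bounded, vanish outside a fixed compact set, and converge almost everywhere to $(h\cdot\nabla K)^2$ by (D1). The quadratic form $I$ is positive definite, because a nonzero compactly supported Lipschitz function cannot be constant in any direction.

If $\sum_h|h|^2c_h<\infty$, then (2.1), (5.1) and dominated convergence give $\ell_n^{d+2}\sigma_n^2\to\tau^2$. This limit is positive because $\sum_hc_h=1$. Hence $\|\nabla_ha_n\|_\infty=O(\ell_n^{-d/2})$ for each $h$. Lemmas 2.2 and 2.3 give (B1) and (B2), and Theorem 3.1 applies.

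If $\sum_h|h|^2c_h=\infty$, Fatou's lemma gives $\ell_n^{d+2}\sigma_n^2\to\infty$. By (5.1), $\|\nabla_ha_n\|\to0$ for each $h$, and so $T_m(a_n)\to2$ for each $m$. Thus (B2) fails, and Theorem 4.1(i) provides a field for which (1.1) fails. ■

**Remark 5.1.** When $\kappa=0$ and $\sum_h|h|^2c_h<\infty$, we have
$$\sigma_n^{-2}\sum_jw_{nj}^2\asymp(nb_n)^2,\qquad\sigma_n^{-1}\max_j|w_{nj}|\asymp(nb_n)^{1-d/2}.$$
The first part of (1.2) therefore fails in every dimension, and the second fails for $d\le2$. In the time series model the largest weight is of larger order than the standard deviation of the whole estimate, and the estimate is nevertheless asymptotically normal.
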